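# The Breakdown Point of Label Alignment in Unsupervised Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated EM algorithms require the tasks to number their mixture components in the same way. Existing guarantees for this alignment step assume an honest majority. We ask how many outlier tasks can be tolerated at a given separation, and we determine the answer exactly. Suppose that a fraction $\alpha$ of the tasks is honest, each task reports $R$ points in dimension $d\ge2$, and corresponding honest points differ by at most $\rho$ times the separation. Alignment can be guaranteed if and only if
$$\rho<\frac{\sin(\pi/(RM))}{\sin(\pi/R)},\qquad M=\lfloor 2/\alpha\rfloor,$$
and a polynomial-time algorithm attains this threshold. We also find the order of the minimax failure probability beyond the threshold, both for fixed $R$ and in the worst case over $R$. Allowing a small constant failure probability reduces the required separation from order $1/\alpha$ to order $\log(1/\alpha)$. For fixed $R$ it falls to $\sqrt{\log(1/\alpha)/\log\log(1/\alpha)}$, which is sharp in high dimension with many tasks.

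## 1. Introduction

The components of a mixture model have no intrinsic order. When several tasks fit similar mixtures separately, a server must therefore relabel their components before aggregating them. Tian, Weng and Feng (2024) drew attention to this step in their analysis of the federated gradient EM algorithm FedGrEM, where the honest tasks are only approximately equal and the remaining tasks are arbitrary. Their alignment theorems assume that fewer than half of the tasks are outliers.

One half is the natural barrier for estimating a common parameter. Alignment, however, does not require the server to know which tasks are honest. If two groups of tasks both look honest, it can try to align both. Our question is:

> *At a given separation, what fraction of outlier tasks makes label alignment impossible, and how well can one do beyond that fraction?*

The obstruction turns out to be a ring of overlapping groups, each of which looks honest, along which the components gradually exchange places.

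Throughout, $\|\cdot\|$ is the Euclidean norm, $[K]=\{1,\dots,K\}$ and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Label Alignment with Outlier Tasks

### 2.1 Problem Setting

Each task $k\in[K]$ reports $R\ge2$ points $x^{(k)}_1,\dots,x^{(k)}_R\in\mathbb R^d$ in an arbitrary order. Let $\mathrm{sep}_k=\min_{r\ne r'}\|x^{(k)}_r-x^{(k)}_{r'}\|$. An unknown set $S$ of $s\ge2$ tasks is *honest*. We write
$$\alpha=s/K,\qquad \epsilon=1-\alpha,\qquad M=\lfloor2/\alpha\rfloor .$$
Each $k\in S$ has an unknown permutation $\pi_k^*$, and $\theta^{(k)}_r=x^{(k)}_{\pi^*_k(r)}$ is its version of component $r$. Put
$$\Delta=\min_{k\in S}\mathrm{sep}_k,\qquad D=\max_{k,k'\in S}\max_{r\in[R]}\|\theta^{(k)}_r-\theta^{(k')}_r\|.$$
We call this a *$\rho$-instance* if $\Delta>0$ and $D\le\rho\Delta$. The reports outside $S$ are unrestricted.

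An algorithm sees all reports and outputs one permutation $\hat\pi_k$ per task. It *succeeds* if there is a permutation $\iota$ with $\hat\pi_k=\pi_k^*\circ\iota$ for every $k\in S$. The minimax failure probability is
$$\mathcal E_R=\inf_{\text{algorithms}}\ \sup_{\rho\text{-instances}}\mathbb P(\text{failure}).$$
Algorithms may use internal randomness, independent of the reports, and may know $s$ and $\rho$. We also write $\mathcal E_\infty=\sup_R\mathcal E_R$.

In the model of Tian et al. (2024), the reports are the local initial estimates. Suppose the true parameters have separation $\Delta^*$, lie within $h$ of common centers, and are estimated with error at most $\xi<\Delta^*/2$. Then the reports form a $\rho$-instance with
$$\rho=\frac{2h+2\xi}{\Delta^*-2\xi}.\tag{1}$$

All our lower bounds hold in that model with $\xi=0$, because in each hard instance the corresponding honest points lie in a ball of radius $\rho\Delta/2$. Access to raw data would not help. Every task, including the outliers, can be a genuine equal-weight mixture whose parameters are its report.

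### 2.2 Related Works

**Alignment in federated mixtures.** Tian et al. (2022) proposed alignment procedures for two components, and Tian et al. (2024, Appendix C) extended them to general $R$. The exhaustive search in the latter paper examines $(R!)^K$ labelings. Its stepwise search examines $R!$ labelings per task and needs an initial block of honest tasks. Both guarantees assume $\epsilon<1/2$. Zhang, Tan and Chen (2024) filter local mixtures around a robust center, assuming an honest majority. Zhang et al. (2026) treat a different, componentwise corruption model, assuming a majority for each component and one fully honest anchor. We know of no earlier sharp threshold or minimax rate for alignment with outlier tasks.

**Synchronization and canonical orders.** Consistency around cycles is the basis of permutation synchronization (Pachauri et al., 2013; Lerman and Shi, 2022), where the noise acts on pairwise matchings. Our first algorithm combines this idea with the truss decomposition of Cohen (2008). Dym et al. (2024) prove that unordered point clouds in dimension at least two have no continuous canonical order. Our lower bounds are finite, quantitative forms of that obstruction. The exact constant comes from the chord inequality for polygons of Lükő (1966).

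**Random partitions and Lipschitz extension.** Our anchor algorithm adapts the partitions of Călinescu et al. (2005), as analyzed by Mendel and Naor (2007). Graphs of large girth play a similar role in lower bounds for distance oracles (Thorup and Zwick, 2005). For fixed $R$ we use the proximal map of Moreau (1965), a random scale as in Lee and Naor (2005), and spherical nets as in Johnson and Lindenstrauss (1984).

### 2.3 Three Alignment Algorithms

A *link* between two distinct tasks $k,k'$ of positive separation is a bijection $\sigma$ between their points. Its *length* is
$$\ell=\frac{\max_r\|x^{(k)}_r-x^{(k')}_{\sigma(r)}\|}{\mathrm{sep}_k\wedge\mathrm{sep}_{k'}}.$$
A closed walk of links is *balanced* if its bijections compose to the identity. For $m\ge2$, define
$$\rho_m=\rho_m(R)=\frac{\sin(\pi/(Rm))}{\sin(\pi/R)}.$$
This decreases in $m$ and in $R$, satisfies $1/m<\rho_m\le\pi/(2m)$, and tends to $1/m$ as $R\to\infty$. By Lemma A.1, two tasks have at most one link of length below $\rho_2$. It can be found by bipartite matching.

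In a graph of links, a task $u$ *supports* an edge $vw$ if $u\in\{v,w\}$, or if $uvw$ is a balanced triangle of the graph. Let $n(e)$ be the current number of supporters of the edge $e$.

**Algorithm 1 (Peeling).**
1. Form the graph of all links of length less than $\rho_M$.
2. While some edge has $n(e)<s$, delete it.
3. In each connected component, propagate the labels of one task along a spanning tree.

This takes $O(K^2R^2(d+R)+K^3R)$ operations, and its only input parameter is $s$. In the *parameter-free version*, we start from the links of length less than $1/2$ and delete an edge whenever $n(e)\le2K\ell(e)$.

For the second algorithm, let $u_1,\dots,u_{RK}$ be all reported points. For $\beta>0$, define
$$Z_\beta(y)=\sum_ie^{-\beta\|y-u_i\|^2/2},\qquad F_\beta(x)=2x-\operatorname*{argmin}_y\Big\{\|y-x\|^2+\frac1\beta\log Z_\beta(y)\Big\}.\tag{2}$$
The objective is strongly convex.

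**Algorithm 2 (Smoothed sorting).** Let $L=\log(2R/\alpha)$ and $T=\lfloor\log_3(1/\rho)\rfloor$, where $\rho\le1/3$.
1. Draw independently $U$ uniform on $[0,1]$, $j$ uniform on $[T]$, and $g\sim N(0,I_d)$.
2. Round each positive $\mathrm{sep}_k$ down to a number $\tau_k\in\{2^{U+i}:i\in\mathbb Z\}$.
3. Sort the points $x$ of task $k$ by $\langle g,F_\beta(x)\rangle$, with $\beta=100L\,3^j/\tau_k^2$. Tasks with zero separation are labeled arbitrarily.

**Algorithm 3 (Random anchors).** Let $\rho\le1/2$ and $J=\lfloor1/(2\rho)\rfloor$, and fix an integer $0\le j_0<J$.
1. Form the graph of links of length at most $\rho$, and apply step 2 of Algorithm 1.
2. Draw a uniformly random order of the tasks and an independent uniform radius $j\in\{j_0+1,\dots,J\}$.
3. Each task takes as its anchor the first task within graph distance $j$. It copies the anchor's reported order along a shortest path.

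### 2.4 Our Contributions

First, we determine the exact breakdown point for every $R$, $K$ and $d\ge2$, and attain it in polynomial time. We also show that the exhaustive search of Tian et al. (2024) works far beyond $\epsilon=1/2$.

Second, for each fixed $R$, we determine the order of $\mathcal E_R$ jointly in $\rho,\alpha,d$ and $s$. The main tool is a Gaussian width bound for the map (2).

Third, we determine the order of $\mathcal E_\infty$. We also connect the best success probability at a fixed separation to the Erdős girth conjecture.

## 3. Theory

We assume $d\ge2$. When $d=1$, sorting succeeds for every $\rho<1$ and every $\alpha$.

### 3.1 The Exact Threshold

**Theorem 3.1 (Main result).** *If $\rho<\rho_M$, Algorithm 1 succeeds on every $\rho$-instance. If $\rho\ge\rho_M$, then $\mathcal E_R\ge1/M$.*

With exact initializations, (1) shows that alignment can be guaranteed precisely when $\Delta^*/h>2/\rho_M$. The first values of this threshold are:

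| Outlier fraction $\epsilon$ | $[0,\frac13)$ | $[\frac13,\frac12)$ | $[\frac12,\frac35)$ | $[\frac35,\frac23)$ |
|---|---|---|---|---|
| $R=2$ | 2.83 | 4 | 5.23 | 6.47 |
| $R=3$ | 3.46 | 5.06 | 6.69 | 8.33 |
| $R\to\infty$ | 4 | 6 | 8 | 10 |

The estimation theory for FedGrEM covers $\epsilon<1/3$. On exactly this range, outliers do not change the alignment threshold at all. There, by (1), the condition $\Delta^*>4h+6\xi$ lets Algorithm 1 supply the common labeling that FedGrEM needs.

The next result removes the need to know $s$. The exhaustive search of Tian et al. (2024) minimizes
$$\sum_{a=1}^R\sum_{k\ne k'}\big\|x^{(k)}_{\pi_k(a)}-x^{(k')}_{\pi_{k'}(a)}\big\|.\tag{3}$$

**Proposition 3.2.** *If $\rho<\alpha/2$, then parameter-free peeling succeeds, and so does every minimizer of (3).*

When $2/\alpha$ is an integer, Theorem 3.1 shows that no constant larger than $\alpha/2$ works for all $R$.

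**Remark 3.3.** For $\xi=0$, Theorem C.2 of Tian et al. (2024) gives the conditions $\epsilon<1/2$ and $\Delta^*>(2+2\epsilon)h/(1-\epsilon)$. The table shows that $h$ must be read there as a diameter, as it is in their proof. That proof also has a gap: it bounds the distance between two *different* components of one task by $h+2\xi$. With $h$ a diameter and $\xi=0$, Proposition 3.2 establishes the conclusion under the weaker condition $\Delta^*>2h/(1-\epsilon)$, for every $\epsilon<1$.

### 3.2 Proof Sketch of Theorem 3.1

Peeling never removes a link between honest tasks, so it suffices to show that every remaining cycle is balanced. Suppose a shortest unbalanced cycle has $m$ edges. No task can support three of them, since the cycle would then split into three shorter closed walks. Counting supporters gives $ms\le2K$, that is, $m\le M$.

A Fourier argument shows that $m$ links can permute the points only if one of them has length at least $\rho_m$. Equality holds for a regular $R$-gon turned by one vertex in $m$ equal steps. This rotating polygon also gives the lower bound.

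### 3.3 Beyond the Threshold: A Fixed Number of Components

**Theorem 3.4.** *Suppose $\rho_M\le\rho\le1/2$, and let*
$$d_*=d\ \wedge\ \log s\ \wedge\ \frac{\log(2/\alpha)}{\log(1/\rho)}.$$
*Then*
$$c\,\big(1\wedge\rho\sqrt{d_*}\big)\ \le\ \mathcal E_R\ \le\ CR^2\sqrt{\log R}\;\big(1\wedge\rho\sqrt{d_*}\big).$$

Sorting along a random direction attains the first two terms of $d_*$, and Algorithm 2 attains the third. The third term is roughly the largest dimension in which the adversary can cover a sphere with groups that look honest.

Fix $R$ and a small failure probability. As $\alpha\to0$, the necessary and sufficient value of $1/\rho$ therefore has order
$$\sqrt{d\wedge\log s\wedge\frac{\log(1/\alpha)}{\log\log(1/\alpha)}}.$$

### 3.4 Beyond the Threshold: Many Components

**Theorem 3.5.** *If $\rho\le1/M$, then $\mathcal E_\infty=0$. Suppose $1/M<\rho\le1/2$, and let $J=\lfloor1/(2\rho)\rfloor$.*

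*(i) We have $\mathcal E_\infty\asymp1\wedge\rho\log(4\rho/\alpha)$.*

*(ii) We have $1-\mathcal E_\infty\ge\alpha^{1/J}$. If $J\in\{1,2,3,5\}$, then also $1-\mathcal E_\infty\le C\alpha^{1/J}$.*

*Algorithm 3 attains both guarantees in polynomial time.*

The Erdős girth conjecture asserts that, for each $J$, there are $N$-vertex graphs with girth at least $2J+2$ and at least $c_JN^{1+1/J}$ edges. Our proof shows that the exponent in (ii) is exact for every $J$ for which the conjecture holds.

## 4. Discussions

Label alignment has no barrier at one half. Its breakdown point increases in steps with the separation and tends to one, and a small failure probability reduces the required separation exponentially.

Our results concern one labeling per task, which is what a central update such as that of FedGrEM requires. They do not extend the estimation guarantee of FedGrEM beyond $\epsilon<1/3$. We have also not determined how $\mathcal E_R$ passes from Theorem 3.4 to Theorem 3.5 as $R$ grows. The hard instances for Theorem 3.5 use a number of components that grows with $1/\alpha$.

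## Appendix A. Proofs

Each lower bound uses a random instance whose reports are fixed, so it suffices to bound the failure probability of each fixed output. The tasks are divided into *types*. Tasks of one type have identical reports, and one of them is the *representative* of the type. Leftover tasks are arbitrary outliers.

### A.1 Proof of Theorem 3.1

We first prove two lemmas.

**Lemma A.1.** *A closed walk of $m\ge2$ links is balanced if either (i) every link has length less than $\rho_m$, or (ii) the lengths sum to less than $1$.*

*Proof.* (i) The function $u\cot u$ decreases on $(0,\pi/2]$, so $\sin(u/m)/\sin u$ increases there. Hence
$$\sin(u/m)\ge\rho_m\sin u\qquad\text{for }\pi/R\le u\le\pi/2.\tag{4}$$

Suppose the composed permutation has a cycle of length $q$, where $2\le q\le R$. Follow one point of this cycle through $q$ laps of the walk. This gives points $z_i$, indexed by $i\in\mathbb Z/qm\mathbb Z$. Since $z_i$ and $z_{i+m}$ are different points of the same task,
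$$\|z_{i+1}-z_i\|<\rho_m\|z_{i+m}-z_i\|\quad\text{for all }i.\tag{5}$$
Let $\hat z_j$ be the unitary discrete Fourier transform. Then
$$\sum_i\|z_{i+1}-z_i\|^2=4\sum_j\sin^2\Big(\frac{\pi j}{qm}\Big)\|\hat z_j\|^2,\qquad \sum_i\|z_{i+m}-z_i\|^2=4\sum_j\sin^2\Big(\frac{\pi j}{q}\Big)\|\hat z_j\|^2.$$

We claim that $|\sin(\pi j/(qm))|\ge\rho_m|\sin(\pi j/q)|$ for every $j$, which contradicts (5). By symmetry, assume $0\le j\le qm/2$. Let $j'\le j$ be the distance from $j$ to the nearest multiple of $q$. If $j'=0$, the right side vanishes. Otherwise $u=\pi j'/q$ lies in $[\pi/R,\pi/2]$, and (4) gives
$$\sin\frac{\pi j}{qm}\ge\sin\frac um\ge\rho_m\sin u=\rho_m\Big|\sin\frac{\pi j}q\Big|.$$

(ii) Start the walk at a task of largest separation. Each point travels a total distance smaller than this separation, so it returns to itself. ∎

**Lemma A.2.** *In a simple graph of links, let $\Gamma$ be an unbalanced closed walk with the fewest edges. Then $\sum_{e\in\Gamma}n(e)\le2K$.*

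*Proof.* Let $\Gamma$ have $m$ edges, and suppose that a task $u$ supports three of them. Write $\Gamma=e_1P_1e_2P_2e_3P_3$, where the $e_i$ are these edges and the walks $P_i$ may be empty.

Replace each $e_i$ by the detour through $u$, omitting any step from $u$ to itself. This does not change the composed permutation. That permutation is therefore conjugate to the product of those of the three closed walks $u\to P_i\to u$. Each has at most $|P_i|+2\le m-1$ edges, so each is balanced by minimality. Then $\Gamma$ is balanced, a contradiction. Thus every task supports at most two edges of $\Gamma$. ∎

**Part 1: Upper bound.** By Lemma A.1(i) with $m=2$, the initial graph is simple. It contains the true link between any two honest tasks. As long as all these links are present, each is supported by all of $S$, so none is ever deleted.

Suppose the final graph has an unbalanced closed walk, and take a shortest one, with $m$ edges. Lemma A.2 gives $ms\le2K$, so $m\le M$. Every link has length below $\rho_M\le\rho_m$, contradicting Lemma A.1(i). Hence the labels propagated along the spanning trees respect every remaining edge, including the honest ones.

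**Part 2: Lower bound.** We prove more generally that
$$\mathcal E_R\ge1/m\qquad\text{if }2\le m\le M\text{ and }\rho\ge\rho_m.\tag{6}$$
Take a planar regular $R$-gon with circumradius $1/(2\sin(\pi/R))$, so that its separation is $1$. For $i=0,\dots,m-1$, type $i$ reports this polygon rotated by $2\pi i/(Rm)$. Give each even type $\lceil s/2\rceil$ tasks and each odd type $\lfloor s/2\rfloor$ tasks. This uses $\lceil ms/2\rceil\le K$ tasks, and any two cyclically consecutive types have at least $s$ tasks together.

In instance $i$, the honest set consists of $s$ tasks of types $i$ and $i+1\pmod m$, including both representatives. The true correspondence between the two types is rotation by $2\pi/(Rm)$, which moves each point by exactly $\rho_m$. So this is a $\rho$-instance.

The $m$ rotations compose to a nontrivial cyclic shift, so no output succeeds on all $m$ instances. Choosing $i$ uniformly proves (6). ∎

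### A.2 Proof of Proposition 3.2

For peeling, the honest links have length below $1/2$ and satisfy $n(e)\ge s>2K\ell(e)$, so they survive. By Lemma A.2, a shortest unbalanced closed walk in the final graph would satisfy
$$\sum_e\ell(e)<\sum_e\frac{n(e)}{2K}\le1.$$
This contradicts Lemma A.1(ii).

Now take a minimizer of (3), and let $\sigma_k(r)$ be the label it gives to $\theta_r^{(k)}$. Let $N$ count the triples $(k,j,r)\in S^2\times[R]$ with $\sigma_k(r)\ne\sigma_j(r)$. Choose $j\in S$ uniformly and replace every honest $\sigma_k$ by $\sigma_j$, leaving the outliers unchanged.

The part of (3) involving two honest tasks decreases by at least $N(\Delta-2D)$. Indeed, each counted triple replaces a distance of at least $\Delta-D$ by one of at most $D$.

Let $H_a(x)$ be the sum of the distances from $x$ to the outlier points labeled $a$. This function is $(K-s)$-Lipschitz. The expected increase in the part of (3) involving one honest task is
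$$\frac1s\sum_{k,j\in S}\sum_r\Big[H_{\sigma_j(r)}(\theta^{(k)}_r)-H_{\sigma_j(r)}(\theta^{(j)}_r)+H_{\sigma_k(r)}(\theta^{(j)}_r)-H_{\sigma_k(r)}(\theta^{(k)}_r)\Big].$$
The bracket vanishes when $\sigma_k(r)=\sigma_j(r)$, and is otherwise at most $2(K-s)D$. The expected score therefore decreases by at least
$$N\Big(\Delta-2D-\frac{2(K-s)D}{s}\Big)=N\Big(\Delta-\frac{2D}\alpha\Big).$$
The last factor is positive, so minimality forces $N=0$. ∎

### A.3 Proof of Theorem 3.4

The key lemma bounds the Gaussian width of the image of a ball under $F_\beta$. A measure of local growth takes the place of the dimension.

**Lemma A.3.** *The map $F=F_\beta$ is $2$-Lipschitz. Fix $x$, and put $G=\log\big(Z_{\beta/3}(x)/Z_{3\beta}(x)\big)$. Then $\|F(x)-x\|^2\le4G/\beta$. Moreover, if $t>0$ and $2\beta t^2\le1$, then for $g\sim N(0,I_d)$,*
$$\mathbb E\sup_{\|x'-x\|\le D}\langle g,F(x')-F(x)\rangle\le12\,tG+\frac{D^2}t.$$

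*Proof.* The function
$$\psi(y)=\frac{\|y\|^2}2+\frac1\beta\log Z_\beta(y)=\frac1\beta\log\sum_ie^{\beta\langle y,u_i\rangle-\beta\|u_i\|^2/2}$$
is convex. Let $y,y'$ be the minimizers in (2) for $x,x'$, and write $f=F(x)$ and $f'=F(x')$. The first-order conditions give $f=\nabla\psi(y)$ and $f'=\nabla\psi(y')$. Since $(f'-f)+(y'-y)=2(x'-x)$, we have
$$0\le\langle f'-f,y'-y\rangle\le\|x'-x\|^2.\tag{7}$$
The left inequality holds by convexity, and it implies $\|f'-f\|\le2\|x'-x\|$.

Put $\delta=\|y-x\|=\|f-x\|$. For every $u$,
$$\tfrac23\|x-u\|^2-2\delta^2\le\|y-u\|^2\le3\|x-u\|^2+\tfrac32\delta^2.$$
Consequently,
$$Z_\beta(y)\ge Z_{3\beta}(x)e^{-3\beta\delta^2/4},\qquad Z_{\beta/2}(y)\le Z_{\beta/3}(x)e^{\beta\delta^2/2}.$$
Comparing $y$ with $x$ in (2) gives
$$\beta\delta^2\le\log\frac{Z_\beta(x)}{Z_\beta(y)}\le G+\frac34\beta\delta^2 .$$
Hence $\beta\delta^2\le4G$, and
$$\log\frac{Z_{\beta/2}(y)}{Z_\beta(y)}\le G+\frac54\beta\delta^2\le6G.\tag{8}$$

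By convexity, $\psi(y+tg)\ge\psi(y')+\langle f',y+tg-y'\rangle$ and $\psi(y')\ge\psi(y)+\langle f,y'-y\rangle$. Adding these inequalities and using (7), we obtain
$$t\langle g,f'\rangle\le\psi(y+tg)-\psi(y)+D^2\qquad\text{whenever }\|x'-x\|\le D.\tag{9}$$
The right side does not depend on $x'$.

Let $w_i=e^{-\beta\|y-u_i\|^2/2}/Z_\beta(y)$. We apply Jensen's inequality first to the logarithm, and then to the power $2\beta t^2\le1$:
$$\begin{aligned}
\mathbb E\,\psi(y+tg)-\psi(y)&=\frac1\beta\,\mathbb E\log\sum_iw_ie^{\beta t\langle g,u_i-y\rangle}
\le\frac1\beta\log\sum_iw_ie^{\beta^2t^2\|u_i-y\|^2/2}\\
&\le2t^2\log\sum_iw_ie^{\beta\|u_i-y\|^2/4}
=2t^2\log\frac{Z_{\beta/2}(y)}{Z_\beta(y)}.
\end{aligned}$$
By (8), this is at most $12t^2G$. Take the supremum and then the expectation in (9), and use $\mathbb E\langle g,f\rangle=0$. ∎

**Lemma A.4.** *Suppose $\|a\|\ge1/2$, and let $B$ be a finite set of vectors of norm at most $1/4$. Then*
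$$\mathbb P\Big(|\langle g,a\rangle|\le\max_{b\in B}|\langle g,b\rangle|\Big)\le4\,\mathbb E\max_{b\in B}|\langle g,b\rangle|.$$

*Proof.* Write $g=g_1a/\|a\|+g^\perp$, with $g_1$ and $g^\perp$ independent. The event implies $|g_1|\le4\max_b|\langle g^\perp,b\rangle|$. Condition on $g^\perp$ and use $\mathbb P(|g_1|\le v)\le v$. Finally, Jensen's inequality gives $\mathbb E\max_b|\langle g^\perp,b\rangle|\le\mathbb E\max_b|\langle g,b\rangle|$. ∎

**Part 1: Upper bound.** Since $\rho\ge\rho_M>\alpha/2$, we have $d_*\ge\log2$. We may therefore assume $\rho\le10^{-4}$, as the bound is otherwise trivial.

Fix an honest reference task, with points $\theta_1,\dots,\theta_R$. Choose units in which $1\le\Delta<2$, so that $D\le2\rho$. Let $F$ be any $2$-Lipschitz map with $\|F(\theta_r)-\theta_r\|\le1/4$ for all $r$, and put
$$W_r=\mathbb E\max_{k\in S}\langle g,F(\theta^{(k)}_r)-F(\theta_r)\rangle.$$
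For $r\ne r'$, apply Lemma A.4 with
$$a=F(\theta_r)-F(\theta_{r'}),\qquad B=\{F(\theta_r^{(k)})-F(\theta_{r'}^{(k)})-a:k\in S\}.$$
Here $\|a\|\ge1/2$, and the vectors in $B$ have norm at most $8\rho$. Since $0\in B$, symmetry of $g$ gives $\mathbb E\max_b|\langle g,b\rangle|\le2(W_r+W_{r'})$. Outside the event of Lemma A.4, all honest tasks put $r$ and $r'$ in the same order. Hence sorting by $\langle g,F(\cdot)\rangle$ fails with probability at most
$$8R\sum_rW_r.\tag{10}$$

For the identity map, $W_r\le2\rho\sqrt{d\wedge2\log s}$. This handles the first two terms of $d_*$.

Now consider Algorithm 2. The honest separations lie in $[\Delta,(1+2\rho)\Delta]$. Thus the honest $\tau_k$ coincide, except with probability at most $\log_2(1+2\rho)\le3\rho$. Condition on a value of $U$ for which they coincide, and take their common value as the unit. Then $1\le\Delta<2$, and all honest tasks use $\beta_j=100L\,3^j$.

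For $\beta\le3\beta_T\le300L/\rho$,
$$RK\ge Z_\beta(\theta_r)\ge se^{-2\beta\rho^2}\ge se^{-L}.$$
So the nonincreasing function $\beta\mapsto\log Z_\beta(\theta_r)$ varies by at most $2L$ on this range. Let $G_j$ be the value of $G$ at $x=\theta_r$ and $\beta=\beta_j$. Then $G_j\le2L$, and telescoping gives $\sum_{j=1}^TG_j\le4L$.

By Lemma A.3, $\|F_{\beta_j}(\theta_r)-\theta_r\|^2\le8/300<1/16$, so (10) applies. Take $t=\rho\sqrt{T/L}$, which satisfies $2\beta_Tt^2\le200\rho T\le1$. Averaging the width bound of Lemma A.3 over $j$ gives
$$\mathbb E_jW_r\le\frac{48tL}T+\frac{4\rho^2}t=52\rho\sqrt{L/T}.$$
The failure probability is therefore at most $3\rho+416R^2\rho\sqrt{L/T}$. Finally, $T\ge\frac12\log(1/\rho)$ and $L\le C\log R\cdot\log(2/\alpha)$. This handles the third term.

**Part 2: Lower bound.** Let $m$ be the least integer with $\rho_m\le\rho$. Then $3\le m\le M$ and $\rho<\rho_{m-1}\le\pi/m$. By (6), $\mathcal E_R\ge\rho/\pi$, which settles the case $d_*<8$.

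Otherwise, put $p=\lfloor d_*/4\rfloor\ge2$ and $\eta=\rho/3$. Let $\mathcal N$ be maximal among the symmetric $\eta$-separated subsets of the unit sphere of $\mathbb R^p\subseteq\mathbb R^d$. It is an $\eta$-net. Comparing volumes gives
$$|\mathcal N|\le(1+2/\eta)^p\le\rho^{-4p}\le2/\alpha,$$
and shows that a ball of radius $3\eta$ contains at most $7^p\le s$ net points.

Create one type, with $s$ tasks, for each antipodal pair $\{u,-u\}\subseteq\mathcal N$. This uses at most $K$ tasks. The type reports $u$, $-u$, and $R-2$ fixed points far from the sphere and from each other. Its separation is $2$.

Draw $X$ uniformly from the sphere. The honest set contains the representative of $\{u,-u\}$ for every $u\in\mathcal N$ with $\|u-X\|\le3\eta$. It is filled to size $s$ with further tasks of these types. The points near $X$ form one component, and their negatives form another. Since $D\le6\eta=2\rho$, this is a $\rho$-instance.

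Given an output, set $\chi(u)=1$ if the representative gives $u$ a smaller label than $-u$, and $\chi(u)=-1$ otherwise. Let $A_\pm$ be the set of points of the sphere within $\eta$ of a net point of sign $\pm1$. These two sets cover the sphere and $A_-=-A_+$, so each has measure at least $1/2$.

By Lévy's isoperimetric inequality (see Ledoux, 2001), the $2\eta$-neighborhood of each has measure at least that of the $2\eta$-neighborhood of a hemisphere. This is at least $1/2+c(1\wedge\eta\sqrt p)$. Hence $X$ lies in both neighborhoods with probability at least $2c(1\wedge\eta\sqrt p)$. In that event there are net points of both signs within $3\eta$ of $X$, and the output fails. ∎

### A.4 Proof of Theorem 3.5

If $\rho\le1/M$, then $\rho<\rho_M(R)$ for all $R$, and Theorem 3.1 applies. From now on, $1/M<\rho\le1/2$. In particular, $\rho>\alpha/2$.

**Part 1: Analysis of Algorithm 3.** Since $\rho\le1/(2J)<\rho_{2J}$, every closed walk with at most $2J$ edges is balanced. As in Section A.1, the true links between honest tasks survive peeling.

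Let $V_j$ be the set of tasks within graph distance $j$ of $S$. Given $j$, the first task $a$ of $V_j$ lies in $V_{j-1}$ with probability $|V_{j-1}|/|V_j|$. In that event, $a$ is within distance $j-1$ of some $v_0\in S$, and hence within distance $j$ of every $v\in S$. All honest tasks therefore choose $a$ as their anchor.

The closed walk $a\to v\to v_0\to a$ has at most $2j$ edges. So every honest $v$ is aligned with $v_0$. By the AM–GM inequality,
$$\mathbb P(\text{success})\ge\frac1{J-j_0}\sum_{j=j_0+1}^J\frac{|V_{j-1}|}{|V_j|}\ge\Big(\frac{|V_{j_0}|}{|V_J|}\Big)^{1/(J-j_0)}.\tag{11}$$
Taking $j_0=0$ gives success probability at least $\alpha^{1/J}$.

For (i), take $j_0=\lfloor J/2\rfloor$. If $V_{j_0}=V_J$, success is certain. Otherwise, for each $i\ge1$ with $3i\le j_0$, some task lies at distance $3i-1$ from $S$. Its closed neighborhood contains the supporters of an incident edge, so it has at least $s$ members. These neighborhoods lie in $V_{j_0}\setminus S$ and are disjoint. Thus
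$$|V_{j_0}|\ge s\big(1+\lfloor j_0/3\rfloor\big)\ge sJ/6.$$
Since $J\ge1/(4\rho)$, inequality (11) bounds the failure probability by
$$\frac2J\log\frac6{\alpha J}\le8\rho\log\frac{24\rho}\alpha\le C\rho\log\frac{4\rho}\alpha.$$

**Part 2: Hard instances.** The following lemma turns a graph into an input on which every cycle of the graph is unbalanced.

**Lemma A.5.** *Let $\mathcal G$ be a graph with $N\le1/\alpha$ vertices, $E\ge1$ edges and girth at least $\gamma\ge3$. If $q\ge2$ and $\rho\ge\rho_\gamma(q)$, then $1-\mathcal E_{qE}\le(N-1)/E$.*

*Proof.* For each edge $e=uv$, define
$$f_e(w)=\operatorname{dist}_{\mathcal G-e}(u,w)\wedge(\gamma-1).$$
Then $f_e(u)=0$, and $f_e(v)=\gamma-1$ by the girth assumption. Along any other edge, $f_e$ changes by at most $1$.

Each vertex $w$ is a type with $s$ tasks. Its report contains one planar regular $q$-gon of separation $1$ for each edge $e$. The centers of these polygons are fixed and far apart. Vertex $i\in\mathbb Z/q\mathbb Z$ of polygon $e$ lies at angle
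$$\frac{2\pi}q\Big(i+\frac{f_e(w)}\gamma\Big).$$

Along an edge other than $e$, match vertex $i$ of polygon $e$ to vertex $i$. Along $e$ itself, match vertex $i$ at $v$ to vertex $i+1$ at $u$. Every matched pair is at distance at most $\rho_\gamma(q)$. Each edge thus defines a $\rho$-instance, whose honest set consists of $s$ tasks of its two end types, including both representatives.

A cycle through $e$ shifts polygon $e$ by one position, so it is unbalanced. The edges on which a given output succeeds therefore form a forest, which has at most $N-1$ edges. Choose the edge uniformly. ∎

We now prove the lower bound in (i). If $\rho<72\alpha$, choose $R$ so large that $\rho_M(R)\le\rho$. Then Theorem 3.1 gives $\mathcal E_\infty\ge1/M\ge\rho/144$, which suffices.

Otherwise, put
$$\gamma=\lceil2/\rho\rceil,\qquad\gamma_0=\Big\lfloor\log_2\frac\rho{9\alpha}\Big\rfloor\ge3,\qquad l=\lceil\gamma/\gamma_0\rceil.$$
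By Erdős and Sachs (1963), there is a cubic graph of girth at least $\gamma_0$ on $n\le2^{\gamma_0+1}$ vertices. Subdivide each edge into $l$ edges. The resulting graph has girth at least $\gamma$, and
$$E=\frac{3nl}2,\qquad N=E-\frac n2\le\frac{9\cdot2^{\gamma_0}}\rho\le\frac1\alpha.$$
Since $\rho_\gamma(2)\le\pi/(2\gamma)\le\rho$, Lemma A.5 with $q=2$ gives
$$\mathcal E_\infty\ge\frac{E-N}E=\frac1{3l}\ge c\,\big(1\wedge\rho\log(4\rho/\alpha)\big).$$

It remains to prove the upper bound on $1-\mathcal E_\infty$ in (ii). We may assume $\alpha\le1/2$. Since $\rho>1/(2J+2)$, we have $\rho\ge\rho_{2J+2}(q)$ for large $q$.

For $J\in\{1,2,3,5\}$ and every $N\ge2$, there is an $N$-vertex graph of girth at least $2J+2$ with at least $cN^{1+1/J}$ edges. Such graphs come from complete bipartite graphs, incidence graphs of projective planes, and the constructions of Benson (1966). Lemma A.5 with $N=\lfloor1/\alpha\rfloor$ gives $1-\mathcal E_\infty\le C\alpha^{1/J}$. The same argument applies, with a constant depending on $J$, whenever the girth conjecture holds for $J$. ∎
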